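# A Donsker Theorem for Bellman Chains on Compact State Spaces

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Akian, Quadrat and Viot [1] develop weak convergence and tightness for cost measures, the min-plus counterparts of probabilities. Their theory leads to a Donsker theorem [1, Theorem 8.3]: for independent and identically costed (i.i.c.) real decision variables which are centered, of order $p$ and in $\mathbb L^p$, the normalized partial sum process converges to the $p$-Brownian decision process.

We remove independence. The increments take values in $\mathbb R^d$ and are driven by a Bellman chain on a compact metric space. The transition cost of the states is continuous, and the cost of the increments is coercive, with no convexity or continuity required.

The limit need no longer be Brownian, even for an irreducible chain with two states. The chain spends almost all its time near its static classes. Each class $a$ has its own Lagrangian $L(a,\cdot)$, and changing class has a price which survives the scaling. The limit cost of a path $z$ is

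$$I(z)=\inf_\gamma\Big\{\psi(\gamma(0))+\ell(\gamma)+\int_0^1L(\gamma(t),z'(t))\,dt\Big\},\tag{1.1}$$

where $\gamma$ is a route through the classes, $\psi$ is the cost of access to a class, and $\ell(\gamma)$ is the total switching cost.

Theorem 5.2 proves tightness and convergence to (1.1) under two hypotheses: the rescaled local maximal cycle means converge, and the set of classes has a Sard property. This property holds when the set of classes has zero one-dimensional Hausdorff measure. For finite symmetric switching costs it is equivalent to pure 1-unrectifiability. It is the exact condition on the switching costs: whenever it fails, some chain with the same switching costs satisfies all the other hypotheses and violates (1.1) (Theorem 7.1).

Under the Sard property we also give a necessary and sufficient condition for the limit to be Brownian (Theorem 6.1). The theorem of [1] is recovered, without its $\mathbb L^p$ hypothesis, from the case of one state.

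Earlier work and borrowed ideas are discussed in the closing notes.

## 2 Bellman Chains and Static Classes

As in [1], $\mathbb R_{\min}=\mathbb R\cup\{+\infty\}$ carries the distance $|e^{-s}-e^{-t}|$, and a cost measure with density $c$ acts by $\mathbb K(f)=\inf(f+c)$. Weak convergence means that $\mathbb K_n(f)\to\mathbb K(f)$ for all continuous lower bounded $f$ with values in $\mathbb R_{\min}$. Tightness means that for each $M$ the complement of some compact set has cost at least $M$ for all $n$. We give $\mathcal C=\mathcal C([0,1],\mathbb R^d)$ the uniform norm.

**Definition 2.1.** Let $E$ be a compact metric space. Let $\phi:E\to[0,+\infty]$ and $C:E\times E\times\mathbb R^d\to[0,+\infty]$ satisfy $\inf\phi=0$ and $\inf_{y',x}C(y,y',x)=0$ for every $y$. The associated *Bellman chain*, with states $Y_i$ and increments $X_i$, gives to a trajectory the cost
$$\phi(y_0)+\sum_{i\ge1}C(y_{i-1},y_i,x_i).$$
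The chain is *regular* if

1. $k(y,y')=\inf_xC(y,y',x)$ is continuous from $E\times E$ to $\mathbb R_{\min}$;
2. $\rho(M)=\sup\{|x| : C(y,y',x)\le M\text{ for some }y,y'\}$ is finite for every $M>0$.

*All chains in this paper are regular.* Condition 1 is automatic when $E$ is finite. When $E$ is a point, the increments are i.i.c.

A *transition* is a triple $(y,y',x)$ of finite cost. A *walk* $w$ is a nonempty finite sequence of transitions $(y_{i-1},y_i,x_i)$. We write $|w|$ for its length, $C(w)$ for the sum of its transition costs and $X(w)$ for the sum of its increments. Its *total cost* is $\phi(y_0)+C(w)$. A *cycle* is a walk which ends where it starts. Every walk can be prolonged by any number of steps at arbitrarily small cost.

Fix positive numbers $b_n\to\infty$. Let $Z_n\in\mathcal C$ be the polygonal path with $Z_n(i/n)=(X_1+\dots+X_i)/b_n$ for $0\le i\le n$. Let $z_w$ be the corresponding path for a walk $w$ of length $n$. The cost measure of $Z_n$ is given by
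$$\mathbb K_n(f)=\inf_{|w|=n}\{\phi(y_0)+C(w)+f(z_w)\}.\tag{2.1}$$

**Definition 2.2.** The *barrier* $h(y,y')$ is the infimum of $C(w)$ over the walks from $y$ to $y'$. The *access cost* is $\psi(y)=\inf_{y_0}(\phi(y_0)+h(y_0,y))$. The *Aubry set* is
$$A=\{a\in E: h(a,a)=0,\ \psi(a)<\infty\}.$$
On $A$ we put $\delta(a,a')=h(a,a')+h(a',a)$. The *static classes* are the classes of the relation $\delta=0$, and $\bar A$ denotes the quotient.

The barrier satisfies the triangle inequality, so $\delta$ is a distance on $\bar A$, possibly taking infinite values.

**Lemma 2.3.**

1. *The functions $h$ and $\psi$ are continuous.*
2. *For all $M,\varepsilon>0$ there is $R$ such that, if $h(y,y')\le M$, some walk from $y$ to $y'$ has length at most $R$ and cost at most $h(y,y')+\varepsilon$.*
3. *If $F\subset E$ is compact and $h(y,y)>0$ on $F$, there is a constant $c_F$ such that every walk $w$ visits $F$ at most $c_F(1+C(w))$ times.*
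4. *The set $A$ is compact and nonempty, and $\min_A\psi=0$.*

*Proof.* Let $k_m(y,y')$ be the infimum of the cost over walks of length $m$. Then $e^{-k_m}$ is a supremum of products of factors $e^{-k}\in[0,1]$, and only the first and last factors depend on $(y,y')$. Hence the functions $e^{-k_m}$ have a common modulus of continuity. It passes to the suprema $e^{-h}$ and $e^{-\psi}$, which proves 1.

The sets $\{\min_{j\le m}k_j<h+\varepsilon\}$ form an increasing relatively open cover of the compact set $\{h\le M\}$. This proves 2.

For 3, cover $F$ by finitely many open sets $U$ such that $h\ge\kappa>0$ on $U\times U$. A walk pays at least $\kappa$ between two visits to the same $U$.

If $a_j\in A$ and $a_j\to a$, then $h(a_j,a)\to h(a,a)=0$, so $\psi(a)<\infty$. Thus $A$ is closed. For $\varepsilon>0$ there are arbitrarily long walks of total cost at most $\varepsilon$, and after their first step they stay in $\{\psi\le\varepsilon\}$. By 3, this set meets $A$. □

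## 3 Routes and Local Hamiltonians

**Definition 3.1.** A *route* is a map $\gamma:[0,1]\to A$ such that
$$\ell(\gamma)=\sup_{0=t_0<\dots<t_m=1}\ \sum_jh(\gamma(t_{j-1}),\gamma(t_j))<\infty .$$
A *potential* is a function $u:A\to\mathbb R$ such that $u(a')-u(a)\le h(a,a')$ for all $a,a'$. The pair $(A,h)$ has the *Sard property* if $(u\circ\gamma)'=0$ almost everywhere for every potential $u$ and every route $\gamma$.

The derivative exists almost everywhere, because $\ell(\gamma|_{[0,t]})$ and $\ell(\gamma|_{[0,t]})-u(\gamma(t))$ are both nondecreasing in $t$.

**Proposition 3.2.**

1. *A route is continuous for $\delta$ outside a countable set.*
2. *The Sard property holds if $\mathcal H^1(\bar A,\delta)=0$, in particular if $\bar A$ is countable.*
3. *Suppose that $h$ is finite and symmetric on $A$. Then the Sard property holds if and only if $\bar A$ is purely 1-unrectifiable, that is, every Lipschitz image in $\bar A$ of a subset of $\mathbb R$ is $\mathcal H^1$-null.*

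*Proof.* Let $a,a'$ be cluster points of $\gamma(s)$ as $s$ tends to $t$ from one side. Take a monotone sequence $s_j\to t$ along which $\gamma$ approaches $a$ and $a'$ alternately. The finiteness of $\ell(\gamma)$ gives $h(a,a')=h(a',a)=0$. So $\gamma$ has one-sided limits in $\bar A$, and 1 follows.

A real function which is differentiable almost everywhere and has a null range has derivative zero almost everywhere [13]. Potentials are 1-Lipschitz for $\delta$, which gives 2.

In the symmetric case a route, viewed in $\bar A$, is a Lipschitz function of $\ell(\gamma|_{[0,t]})$. The same argument therefore proves sufficiency in 3. If $\bar A$ is not purely 1-unrectifiable, Kirchheim's theorem [8] gives a bi-Lipschitz embedding $g:K\to\bar A$ of a compact set $K\subset[0,1]$ of positive measure. We may suppose $0\in K$. For small $c>0$, the function $c\,g^{-1}$ extends to a potential $u$. The route $\gamma(t)\in g(\max(K\cap[0,t]))$ satisfies $(u\circ\gamma)'=c$ almost everywhere on $K$. □

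**Definition 3.3.** For $a\in A$ and $r>0$, let $G_r(a)$ be the set of transitions such that
$$h(a,y)+C(y,y',x)+h(y',a)<r .$$
A walk is *in* $G_r(a)$ if all its transitions are. The *local maximal cycle mean* and its rescaling are
$$\Lambda_r(a,\theta)=\sup_{w\text{ cycle in }G_r(a)}\frac{\theta\cdot X(w)-C(w)}{|w|},\qquad H_n^r(a,\theta)=n\Lambda_r(a,\theta/b_n).$$
The *local Hamiltonian* and *local Lagrangian* are
$$H(a,\theta)=\lim_{r\downarrow0}\limsup_nH^r_n(a,\theta),\qquad L(a,v)=\sup_\theta\{\theta\cdot v-H(a,\theta)\}.$$

We shall use two conditions.

**(S1)** $H(a,\theta)<+\infty$ for all $a$ and $\theta$.

**(S2)** $H(a,\theta)=\lim_{r\downarrow0}\liminf_nH_n^r(a,\theta)$ for all $a$ and $\theta$.

These definitions, and the results of Sections 3 to 5, apply equally when $n$ is restricted to a subsequence.

The triangle inequality gives
$$G_r(a)\subset G_{r+\delta(a,a')}(a').\tag{3.1}$$
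It also shows that a walk $w$ from $y$ to $y'$ is in $G_r(a)$ whenever
$$h(a,y)+C(w)+h(y',a)<r.\tag{3.2}$$
In particular $G_r(a)$ contains cycles of arbitrarily small cost. So $\Lambda_r(a,\cdot)$ vanishes at $0$. It is convex and $\rho(r)$-Lipschitz, and it is nondecreasing in $r$.

**Lemma 3.4.** *Assume (S1).*

1. *For each $a$ and $K$ there is $r_0>0$ such that the functions $H_n^r(a,\cdot)$, for $r\le r_0$ and $n$ large, are uniformly Lipschitz on $\{|\theta|\le K\}$.*
2. *The function $H(a,\cdot)$ is finite and convex, and $H(\cdot,\theta)$ is u.s.c. for $\delta$. The function $L$ is nonnegative and l.s.c. on $\bar A\times\mathbb R^d$, and $H^*(\theta)=\max(0,\max_aH(a,\theta))$ is finite.*
3. *Every subsequence has a further subsequence along which (S2) holds.*

*Proof.* For small $r_0$ and large $n$, the functions in 1 are bounded above at the vertices of $[-2K,2K]^d$. They are convex and vanish at $0$, so they are uniformly bounded on this cube, and 1 follows.

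Finiteness and convexity pass to $H$. Upper semicontinuity follows from (3.1), and the rest of 2 follows from it, from $H(a,0)=0$ and from the compactness of $A$.

For 3, extract a subsequence along which $H_n^r(a',\theta)$ converges in $[-\infty,+\infty]$ for all rational $r,\theta$ and all $a'$ in a countable dense subset of $A$. If $\delta(a,a')<r$, then
$$\limsup_nH_n^r(a,\theta)\le\lim_nH_n^{2r}(a',\theta)\le\liminf_nH_n^{3r}(a,\theta).$$
This gives (S2) for rational $\theta$, and 1 extends it to all $\theta$. □

Under (S1) we define $I(z)$ by (1.1), with the infimum taken over all routes, when $z$ is absolutely continuous and $z(0)=0$. Otherwise $I(z)=+\infty$. The integrand is measurable by Proposition 3.2 and Lemma 3.4.

## 4 Tightness and the Lower Bound

In this section we assume (S1) and the Sard property. Let $w_n$ be walks of length $n$ and total cost at most $M$, where $n$ runs through an infinite set. Write $y_i^n$ for the state, $S_n(i)$ for the sum of the increments, and $V_n(i)$ for the total cost after $i$ steps. All increments are bounded by $\rho(M)$.

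Call an index $i\ge1$ *good* if $\operatorname{dist}(y_i^n,A)<\eta_n$. Apply Lemma 2.3(3) to the sets $\{\psi\le M,\ \operatorname{dist}(\cdot,A)\ge\eta\}$. It allows us to choose $\eta_n\to0$ so slowly that only $o(\min(n,b_n))$ indices are not good.

Let $\pi_n(i)$ be the first good index $\ge i$, or the last good index if there is none. The map $\pi_n$ is nondecreasing and fixes good indices. Uniformly in $i$,
$$\pi_n(i)-i=o(n),\qquad S_n(\pi_n(i))-S_n(i)=o(b_n).\tag{4.1}$$

We write $\operatorname{Lim}$ for the limit along a free ultrafilter on the set of indices $n$. A *clock* is a sequence of nondecreasing maps $i_n$ from $[0,1]$ to the good indices. It defines
$$\gamma(t)=\operatorname{Lim}y^n_{i_n(t)}\in A,\qquad V(t)=\operatorname{Lim}V_n(i_n(t)),\qquad\tau(t)=\operatorname{Lim}i_n(t)/n .$$
The functions $V$ and $\tau$ are nondecreasing. We need general clocks because tightness will be proved by parametrizing the walks by their displacement.

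**Lemma 4.1.** *For every clock the following hold.*

1. *We have $\psi(\gamma(0))\le V(0)$, and $h(\gamma(s),\gamma(t))\le V(t)-V(s)$ for $s<t$. In particular $\gamma$ is a route.*
2. *Fix $\theta$, and suppose that $\xi(t)=\operatorname{Lim}\theta\cdot(S_n(i_n(t))-S_n(i_n(0)))/b_n$ is finite for all $t$ and differentiable almost everywhere. Then*
$$\xi'(t)\le V'(t)+\tau'(t)H(\gamma(t),\theta)\quad\text{a.e.}\tag{4.2}$$

*Proof.* Fix $s<t$ and $\varepsilon>0$. Along the ultrafilter, $h(\gamma(s),y^n_{i_n(s)})$ and $h(y^n_{i_n(t)},\gamma(t))$ tend to $0$. Take the part of $w_n$ between $i_n(s)$ and $i_n(t)$. By Lemma 2.3(2), we can attach to each of its ends a walk of bounded length and cost at most $\varepsilon$, and obtain a walk $W_n$ from $\gamma(s)$ to $\gamma(t)$. It satisfies
$$\begin{gathered}\operatorname{Lim}C(W_n)\le V(t)-V(s)+2\varepsilon,\qquad \operatorname{Lim}|W_n|/n=\tau(t)-\tau(s),\\ \operatorname{Lim}\theta\cdot X(W_n)/b_n=\xi(t)-\xi(s).\end{gathered}\tag{4.3}$$
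The first relation and the inequality $\psi(y_i^n)\le V_n(i)$, valid for $i\ge1$, prove 1.

For 2 we first construct a countable family of potentials. Take $a$ in a countable dense subset of $A$, and rationals $r>0$ and $\lambda>\limsup_nH_n^{2r}(a,\theta)$. Let $B=\{y\in A:\delta(a,y)<r\}$. For $y,y'\in B$ put
$$D_n(y,y')=\inf\{C(W)-\theta\cdot X(W)/b_n+\lambda|W|/n\},$$
where $W$ runs over the walks in $G_{2r}(a)$ from $y$ to $y'$.

We have $h(a,y)+h(y,y')+h(y',a)\le\delta(a,y)+\delta(a,y')<2r$. By (3.2), any fixed nearly optimal walk from $y$ to $y'$ is admissible, so $\limsup_nD_n(y,y')\le h(y,y')$. By the choice of $\lambda$, we also have $D_n(y,y')+D_n(y',y)\ge0$ for large $n$. Thus $D=\operatorname{Lim}D_n$ is finite, satisfies the triangle inequality, and is at most $h$.

The function
$$u=\min\Big(r,\ \inf_{y\in B}\{D(a,y)+h(y,\cdot)\}\Big)$$
is a potential on $A$, and it equals $D(a,\cdot)$ on $B$. Therefore
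$$u(y')-u(y)\le D(y,y')\qquad(y,y'\in B).\tag{4.4}$$

For almost every $s\in(0,1)$, the route $\gamma$ is $\delta$-continuous at $s$, the functions $V,\tau,\xi$ are differentiable at $s$, and, by the Sard property, $(u\circ\gamma)'(s)=0$ for all the potentials just constructed. Fix such an $s$ and a rational $\lambda>H(\gamma(s),\theta)$. Choose a rational $r$ with $\limsup_nH_n^{3r}(\gamma(s),\theta)<\lambda$, and then $a$ in the dense set with $\delta(a,\gamma(s))<r$. By (3.1), the triple $(a,r,\lambda)$ belongs to our family.

For $t>s$ close to $s$ we have $\gamma(t)\in B$ and
$$h(a,\gamma(s))+V(t)-V(s)+h(\gamma(t),a)<2r .$$
For small $\varepsilon$ the walks $W_n$ are then in $G_{2r}(a)$, for $n$ in a set of the ultrafilter. Combining (4.3) and (4.4) and letting $\varepsilon\to0$ gives
$$u(\gamma(t))-u(\gamma(s))\le V(t)-V(s)-(\xi(t)-\xi(s))+\lambda(\tau(t)-\tau(s)).$$
Divide by $t-s$, let $t\downarrow s$, and then let $\lambda\downarrow H(\gamma(s),\theta)$. □

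**Lemma 4.2.** *If $j_n\le j_n'$ are good indices, then for every $\theta$*
$$\operatorname{Lim}\frac{\theta\cdot(S_n(j'_n)-S_n(j_n))}{b_n}\le\operatorname{Lim}\big(V_n(j_n')-V_n(j_n)\big)+H^*(\theta)\operatorname{Lim}\frac{j_n'-j_n}n .$$

*Proof.* We may suppose that the left side is positive. Let $c>0$ be smaller than it. For $n$ in a set of the ultrafilter and for $t\in[0,1]$, there is a first index $i\in[j_n,j_n']$ such that $\theta\cdot(S_n(i)-S_n(j_n))\ge tcb_n$. Let $i_n(t)$ be its image by $\pi_n$. For the other $n$ put $i_n(t)=j_n$.

This clock stays in $[j_n,j_n']$. Since the increments are bounded, (4.1) gives $\xi(t)=ct$. By (4.2), $c\le V'+H^*(\theta)\tau'$ almost everywhere. Now integrate, using that $V$ and $\tau$ are nondecreasing. □

**Theorem 4.3.** *Assume (S1) and the Sard property. Then $(Z_n)$ is tight. If $|w_n|=n$ and $z_{w_n}\to z$ in $\mathcal C$ along a subsequence, then $I(z)$ is at most the lower limit of the total costs of the $w_n$ along that subsequence.*

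*Proof.* Consider walks $w_n$ of total cost at most $M$, and suppose that their paths are not equicontinuous. Along a subsequence there are then $\varepsilon>0$, a signed coordinate vector $e$ and indices $j_n\le j'_n$ such that
$$j_n'-j_n=o(n),\qquad e\cdot(S_n(j_n')-S_n(j_n))\ge\varepsilon b_n .$$
By (4.1) we may take these indices good, after decreasing $\varepsilon$. Lemma 4.2 with $\theta=Ke$ gives $K\varepsilon\le M$ for every $K$, which is absurd.

For each fixed $n$, the paths of walks of total cost at most $M$ form a bounded finite-dimensional set. By the preceding paragraph and Ascoli's theorem, the union of these sets over $n$ is relatively compact. This proves tightness.

For the second assertion, we may suppose that the total costs converge and are bounded by $M$. Use the clock $i_n(t)=\pi_n(\lfloor nt\rfloor)$, for which $\tau(t)=t$ and $\xi(t)=\theta\cdot z(t)$. Lemma 4.2 gives
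$$\theta\cdot(z(t)-z(s))\le V(t)-V(s)+H^*(\theta)(t-s).$$
Take $\theta=\pm Ke$ and sum over disjoint intervals of total length $\eta$. The absolute increments of each coordinate of $z$ add up to at most $M/K+c_K\eta$, where $c_K$ depends only on $K$. So $z$ is absolutely continuous.

We can now apply (4.2) for all rational $\theta$. Since $H(a,\cdot)$ is continuous,
$$L(\gamma(t),z'(t))\le V'(t)\quad\text{a.e.}\tag{4.5}$$

It remains to show that the switching cost is paid in addition to this. For $s<t$, consider the potential $u=\min(M,h(\gamma(s),\cdot))$. The function $V-u\circ\gamma$ is nondecreasing by Lemma 4.1. By the Sard property, its derivative equals $V'$ almost everywhere. Hence
$$h(\gamma(s),\gamma(t))+\int_s^tV'\le V(t)-V(s).$$
Summing over partitions gives $\psi(\gamma(0))+\ell(\gamma)+\int_0^1V'\le V(1)$. By (4.5), $I(z)\le V(1)$, and $V(1)$ is at most the limit of the total costs. □

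## 5 The Invariance Principle

The cycles which nearly realize $H_n^r$ may be much longer than $n$, so we have to extract prescribed fractions of them. We use the theorem of Stromquist and Woodall [14]: given $m\ge2$ nonatomic probability measures on a circle and $\beta\in[0,1]$, some union of at most $m-1$ arcs has measure $\beta$ for each of them.

**Lemma 5.1.** *Assume (S1) and (S2). Let $L(a,v)<\infty$ and $t,\varepsilon>0$. For all large $n$ there is a walk $W_n$ from $a$ to $a$ such that*
$$|W_n|=tn+O(1),\qquad C(W_n)\le tL(a,v)+\varepsilon,\qquad|X(W_n)/b_n-tv|\le\varepsilon .$$

*Proof.* Fix $K$, and then $r\le\min(1,r_0)$, with $r_0$ as in Lemma 3.4. Let
$$Q_n=\Big\{\frac n{|w|}\Big(\frac{X(w)}{b_n},C(w)\Big): w\text{ cycle in }G_r(a)\Big\}\subset\mathbb R^d\times\mathbb R^+ .$$
The minimax theorem gives
$$\inf_{(v',c)\in\operatorname{conv}Q_n}\{c+K|v-v'|\}=\max_{|\theta|\le K}\{\theta\cdot v-H_n^r(a,\theta)\}.$$
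By (S2) and the uniform Lipschitz bound, the upper limit of the right side is at most $L(a,v)$. So for large $n$ there is $(v_n,c_n)\in\operatorname{conv}Q_n$ with
$$c_n\le L(a,v)+r,\qquad|v_n-v|\le(L(a,v)+1)/K .$$
By Carathéodory's theorem, this point comes from at most $d+2$ cycles $w^j$ with weights $\alpha_j$.

Write $\alpha_jtn/|w^j|=q_j+\beta_j$, with $q_j$ an integer and $0\le\beta_j<1$. Represent $w^j$ by a circle on which each transition occupies a unit arc. Spread uniformly over that arc its length, its cost, and the positive and negative parts of each coordinate of its increment. This defines $2d+2$ nonatomic measures. By [14], some union of at most $2d+1$ arcs carries the fraction $\beta_j$ of each.

For each $j$, keep these arcs together with one piece made of $q_j$ turns of $w^j$. We obtain at most $N=(d+2)(2d+2)$ pieces, of total length $tn$, cost $tc_n$ and increment $tb_nv_n$. Discard the incomplete transitions at their ends. This does not increase the cost, and it changes the length and the increment by $O(1)$.

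A remaining piece is a walk in $G_r(a)$, so its endpoints satisfy $h(a,y)<r$ and $h(y',a)<r$. By Lemma 2.3(2), join $a$ to $y$ and $y'$ to $a$ by walks of bounded length and cost at most $2r$. The concatenation of the resulting cycles has length $tn+O(1)$, increment $tb_nv_n+O(1)$ and cost at most $t(L(a,v)+r)+4rN$. It suffices to choose $K$ large and then $r$ small. □

**Theorem 5.2 (Invariance principle).** *Consider a regular Bellman chain with the Sard property, and let $b_n\to\infty$. If (S1) and (S2) hold, then $I$ is a cost density with compact sublevel sets, and $Z_n$ is tight and converges weakly in $\mathcal C$ to the cost measure with density $I$.*

*Under (S1) alone, $Z_n$ is tight, and every subsequence has a further subsequence along which this conclusion holds, with $H$ computed along that subsequence.*

*Proof.* We first show that if $I(z)<\infty$, there are walks $w_n$ of length $n$ such that
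$$z_{w_n}\to z,\qquad\limsup_n\,(\text{total cost of }w_n)\le I(z).\tag{5.1}$$

Fix $m$ and a route $\gamma$ which realizes (1.1) up to $1/m$. Divide $[0,1]$ into $2^m$ equal intervals $T$. In finite dimension, the mean of an integrable function lies in the convex hull of its values on any set of full measure. Apply this to $(z',L(\gamma,z'))$ in the interior of each $T$. We obtain times $s_1<\dots<s_N$ and weights $t_j>0$ such that, with $a_j=\gamma(s_j)$ and $v_j=z'(s_j)$,
$$\sum_{s_j\in T}t_j\,\big(1,v_j,L(a_j,v_j)\big)=\int_T\big(1,z',L(\gamma,z')\big)\quad\text{for each }T .$$
Moreover $\psi(a_1)+\sum_jh(a_j,a_{j+1})\le\psi(\gamma(0))+\ell(\gamma)$.

Start with a fixed nearly optimal access walk to $a_1$. Follow the walks given by Lemma 5.1 for $(a_j,v_j,t_j)$, joined by fixed nearly optimal walks from $a_j$ to $a_{j+1}$. The length is $n+O(1)$, and we truncate or prolong the walk to length $n$. If the tolerances are small enough, then for large $n$ the total cost is at most $I(z)+2/m$, and the path is within $1/m$ of $z$ at all multiples of $2^{-m}$.

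Let $m$ tend to infinity slowly with $n$. The paths converge to $z$ at the dyadic points, and they are equicontinuous by Theorem 4.3. This proves (5.1).

Let $f$ be continuous and lower bounded. By (2.1) and (5.1), $\limsup_n\mathbb K_n(f)\le\inf(f+I)$. Conversely, suppose that $\liminf_n\mathbb K_n(f)$ is finite. Along a subsequence realizing it, nearly optimal walks in (2.1) have bounded total cost. By Theorem 4.3 their paths have a cluster point $z$, and $f(z)+I(z)\le\liminf_n\mathbb K_n(f)$. Thus $\mathbb K_n(f)\to\inf(f+I)$. Taking $f=0$ gives $\inf I=0$.

If $I(z_j)\le M$, use (5.1) to choose walks of increasing lengths, of total cost at most $M+1/j$, whose paths are within $1/j$ of $z_j$. By Theorem 4.3, a subsequence of $(z_j)$ converges to a point of $\{I\le M\}$. So this set is compact.

The last assertion follows from Theorem 4.3 and Lemma 3.4(3). □

## 6 Brownian Approximation

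In this section $1<p<\infty$, $1/p+1/p'=1$ and $b_n=n^{1/p'}$. For an invertible matrix $\sigma$ put
$$L_0(v)=\tfrac1p|\sigma^{-1}v|^p,\qquad H_0(\theta)=\tfrac1{p'}|\sigma^{T}\theta|^{p'} .$$
The decision process $\sigma B^p$ has density $I_0(z)=\int_0^1L_0(z')$ on the absolutely continuous paths starting from $0$, and $+\infty$ elsewhere.

**Theorem 6.1.** *For a regular chain with the Sard property, $Z_n$ converges weakly to $\sigma B^p$ if and only if both of the following hold.*

1. *$H(a,\theta)\le H_0(\theta)$ for all $a\in A$ and all $\theta$.*
2. *There are $a_n\in A$ with $\psi(a_n)=0$ such that $\liminf_nH_n^r(a_n,\theta)\ge H_0(\theta)$ for all $r>0$ and all $\theta$.*

*Proof. Sufficiency.* Condition 1 implies (S1). From any subsequence extract one along which (S2) holds and $a_n\to a$. Along it, $L\ge L_0$ everywhere. Also $\psi(a)=0$, and (3.1) and condition 2 give $L(a,\cdot)=L_0$. The constant route at $a$ is thus optimal, and $I=I_0$. Theorem 5.2 concludes.

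*Necessity of 1.* Fix $a$, $\theta$ and $M\ge1$, and put $B=\psi(a)+4$. We claim that for large $n$ every walk $W$ in $G_1(a)$ with $|W|\le n/2$ and $C(W)\le M+1$ satisfies
$$\theta\cdot X(W)/b_n\le C(W)+B+|W|H_0(\theta)/n .\tag{6.1}$$

Precede $W$ by an access walk through $a$ of bounded length, and prolong it. This gives a walk $w$ of length $n$ and total cost at most $C(W)+\psi(a)+5/2$. Put
$$g(z)=\min_{0\le s\le1}\{sH_0(\theta)-\theta\cdot z(s)\},\qquad f=\max(g,-M-B-1).$$
Fenchel's inequality gives $f+I_0\ge0$, so $\mathbb K_n(f)\ge-1/2$ for large $n$. Hence $f(z_w)\ge-C(W)-B+1\ge-M-B$, which forces $f(z_w)=g(z_w)$. Taking for $s$ the time at which $W$ ends gives (6.1), since the access walk contributes $o(1)$.

Now let $w$ be any cycle in $G_1(a)$, and repeat it $q$ times. Cut the resulting walk each time the current piece reaches length $\lfloor n/2\rfloor$ or cost at least $M$. Each transition costs less than $1$, so (6.1) applies to every piece. There are at most $1+3q|w|/n+qC(w)/M$ pieces. Sum (6.1) over them, divide by $q$ and let $q\to\infty$. With $\mu=1+B/M$, we obtain for large $n$
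$$\mu H_n^1(a,\theta/\mu)\le H_0(\theta)+3B .$$

For every integer $T\ge1$ we have $H^1_{Tn}(a,T^{1/p'}\theta)=TH_n^1(a,\theta)$. Replacing $\theta$ by $\mu T^{1/p'}\theta$ above therefore gives
$$\limsup_nH_n^1(a,\theta)\le\mu^{p'-1}H_0(\theta)+3B/T .$$
Letting $T$ and $M$ tend to infinity proves condition 1.

*Necessity of 2.* We now have (S1). Work along any subsequence satisfying (S2). Then $L\ge L_0$ by condition 1, and $I=I_0$ by Theorem 5.2, since a cost measure determines its l.s.c. density.

Let $(v_i)$ list each point of $\mathbb Q^d$ infinitely often. Let $z$ start from $0$ and have slope $v_i$ on $((i-1)/N,i/N)$ for $i\le N$. Some route satisfies
$$\psi(\gamma(0))+\ell(\gamma)+\int_0^1\big(L(\gamma,z')-L_0(z')\big)\le N^{-2}.$$
In the $i$-th interval choose a value $y_i^N$ of $\gamma$ with $L(y_i^N,v_i)\le L_0(v_i)+1/N$. A diagonal extraction as $N\to\infty$ gives points $y_i\in A$ such that
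$$\psi(y_i)=0,\qquad h(y_i,y_j)=0\quad(i<j),\qquad L(y_i,v_i)\le L_0(v_i).$$
All cluster points of $(y_i)$ then lie in one static class. Let $a$ belong to it. By lower semicontinuity, $L(a,\cdot)\le L_0$ on $\mathbb Q^d$, and hence on $\mathbb R^d$. Thus $\psi(a)=0$ and $H(a,\cdot)=H_0$.

By Lemma 3.4(1), for each $m$ the nonnegative numbers
$$\Delta_n(m)=\inf_{a\in A,\ \psi(a)=0}\ \max_{|\theta|\le m}\big(H_0(\theta)-H_n^{1/m}(a,\theta)\big)$$
tend to $0$ along our subsequence. By Lemma 3.4(3), they tend to $0$ along the full sequence. Let $m=m_n\to\infty$ slowly, and take for $a_n$ a near minimizer. This proves condition 2. □

With one static class, the criterion involves only the maximal cycle mean
$$\Lambda(\theta)=\sup_{w\text{ cycle}}\frac{\theta\cdot X(w)-C(w)}{|w|}.$$

**Corollary 6.2.** *Suppose that $h$ is finite on $E\times E$, that there is one static class, and that $C(y,y',x)\ge\alpha|x|-\beta$ for some $\alpha,\beta>0$. Then $Z_n$ converges weakly to $\sigma B^p$ if and only if*
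$$\Lambda(\theta)=\tfrac1{p'}|\sigma^T\theta|^{p'}+o(|\theta|^{p'})\quad\text{as }\theta\to0 .\tag{6.2}$$

*Proof.* Fix $a\in A$ and $r\le1$. We show that $\Lambda(\theta)=\Lambda_r(a,\theta)$ for small $\theta$. Put
$$C'(W)=C(W)-\theta\cdot X(W)+\Lambda_r(a,\theta)|W| .$$
This is nonnegative on cycles in $G_r(a)$, and we must prove it nonnegative on all cycles.

Let $\varepsilon=r/8$, and call $y$ *near* if $h(a,y)<\varepsilon$ and $h(y,a)<\varepsilon$. Lemma 2.3(3) applies to the set of states which are not near. Together with the growth condition, it gives $|W|+|X(W)|\le c(1+C(W))$ for every walk with no near interior state. Since $|\Lambda_r(a,\theta)|\le\rho(r)|\theta|$, for small $\theta$ all such walks satisfy
$$C'(W)\ge(1-\varepsilon)C(W)-\varepsilon .$$
If a cycle has no near state, this inequality applied to its powers gives $C'\ge0$.

Otherwise, cut the cycle at its near states. A piece of cost less than $6\varepsilon$ is in $G_r(a)$ by (3.2). Any other piece has $C'\ge4\varepsilon$. Replace it by a walk with the same endpoints, bounded length and cost at most $3\varepsilon$. This walk is in $G_r(a)$, and it has $C'\le4\varepsilon$ for small $\theta$. We obtain a cycle in $G_r(a)$ without increasing $C'$, as required.

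Here $G_r(a)$ does not depend on $a$, and $\psi=0$ on $A$. The conditions of Theorem 6.1 therefore say that $n\Lambda(\theta/b_n)\to H_0(\theta)$ for every $\theta$. By convexity this convergence is locally uniform. Since $b_{n+1}/b_n\to1$, it is equivalent to (6.2). □

**Remark 6.3.** A cost density $c$ is centered of order $p$ with sensitivity $\sigma$ when $\operatorname{conv}(c)(x)=L_0(x)+o(|x|^p)$ near $0$. By convexity, $c$ then grows at least linearly, and its Fenchel transform satisfies (6.2). When $E$ is a point, $\Lambda$ is this Fenchel transform. So Corollary 6.2 contains [1, Theorem 8.3].

For finite state spaces the limit can be computed with any number of classes. Call a circuit of states *critical* if $k$ vanishes on all its arcs.

**Corollary 6.4.** *Let $E$ be finite and $C(y,y',x)=k(y,y')+c_{yy'}(x-m_{yy'})$, where each $c_{yy'}$ is centered of order $p$ with invertible sensitivity $\sigma_{yy'}$. Suppose that the vectors $m_{yy'}$ sum to zero along every critical circuit. Then $Z_n$ converges weakly to (1.1), with*
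$$H(a,\theta)=\max_\Gamma\frac1{|\Gamma|}\sum_{(y,y')\in\Gamma}\frac1{p'}|\sigma_{yy'}^T\theta|^{p'},$$
*where $\Gamma$ runs over the elementary critical circuits in the class of $a$.*

*Proof.* For small $r$, the set $G_r(a)$ consists of the transitions with $h(a,y)=k(y,y')=h(y',a)=0$ and $c_{yy'}(x-m_{yy'})<r$. By linear growth, the restriction $c_{yy'}<r$ does not change the Fenchel transform $\hat c_{yy'}$ near $0$.

Decompose cycles into elementary circuits, along which the $m_{yy'}$ cancel. For small $\theta$, we find that $\Lambda_r(a,\theta)$ is the largest mean of $\hat c_{yy'}(\theta)$ over the circuits $\Gamma$. This gives (S1), (S2) and the formula for $H$. The Sard property holds since $A$ is finite. □

**Example 6.5.** Take $E=\{+,-\}$, $d=1$, $p=2$ and $\phi=0$. Let $C(\pm,\pm,x)=x^2/2$ for $\pm x\ge0$, let $C(\pm,\mp,0)=1$, and let $C=+\infty$ otherwise. Then $L(\pm,v)=v^2/2$ for $\pm v\ge0$, and $L(\pm,v)=+\infty$ otherwise. Theorem 5.2 gives
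$$I(z)=\frac12\int_0^1z'^2+N(z)-1,$$
where $N(z)$ is the least number of intervals in a partition of $[0,1]$ into intervals of monotonicity of $z$. Each $Z_n(t)$, $t>0$, converges to the Brownian marginal $x^2/(2t)$, but $Z_n$ does not converge to $B^2$.

**Remark 6.6.** Consider a Tonelli Hamiltonian on the torus $\mathbb T^d$, with critical value $c_0$ and a positive weak KAM solution $u$. Let $S(y,x)$ be the least action in unit time from $y$ with lifted displacement $x$. Fix $\omega\in\mathbb R^d$, and put
$$C(y,y',x)=S(y,x+\omega)+c_0+u(y)-u(y')\quad\text{if }y'=y+x+\omega\text{ in }\mathbb T^d,$$
and $C=+\infty$ otherwise. This defines a regular chain. The Lax–Oleinik semigroup converges [6], so the Peierls barrier can be computed along integer times, and $\bar A$ is the Mather quotient. By [7, Theorem 1.1], this quotient is $\mathcal H^1$-null when $d\le2$ and the Hamiltonian is $C^2$, or when $d=3$ and it is $C^{3,1}$. In these cases the Sard property is automatic.

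## 7 Necessity of the Sard Property

Without the Sard property, a walk can produce displacement for free while it drifts through the classes.

**Theorem 7.1.** *Let $(A,h)$ be the Aubry set and barrier of a regular chain, and suppose that the Sard property fails. Then there is a regular chain with state space and Aubry set $A$, barrier $h$ and $d=1$, which satisfies (S1) and (S2) for $b_n=\sqrt n$, and for which $Z_n$ does not converge weakly to the cost measure defined by (1.1).*

*Proof.* There are a route $\gamma$ and potentials $u_1,u_2$, one of which is zero, such that $F=(u_1-u_2)\circ\gamma$ has a positive derivative on a set of positive measure. Put $g=\sqrt{(F')^+}$.

Choose a partition into intervals $T_j=[t_{j-1},t_j]$ such that
$$\ell(\gamma)-\sum_jh(\gamma(t_{j-1}),\gamma(t_j))<\Big(\int_0^1g\Big)^2\le\sum_j\frac1{|T_j|}\Big(\int_{T_j}g\Big)^2 .$$
The second inequality is that of Cauchy and Schwarz. Since $\ell$ is additive, we can restrict $\gamma$ to a suitable $T_j$ and rescale time so that
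$$\ell(\gamma)<h(a_0,a_1)+\zeta^2,\qquad\text{where }a_0=\gamma(0),\quad a_1=\gamma(1),\quad\zeta=\int_0^1g>0 .\tag{7.1}$$

Let $\phi(a_0)=0$, and $\phi=\ell(\gamma)$ elsewhere. For $x\ge0$ put
$$C(a,a',x)=\max\big(h(a,a'),\ x^2/2+u_2(a')-u_2(a)\big).$$
For $x<0$ put $C(a_1,a_1,x)=x^2/2$, and $C=+\infty$ for all other pairs of states. Then $k=h$, the chain is regular, its barrier is $h$, its Aubry set is $A$, and $\psi(a_1)=h(a_0,a_1)$.

On a cycle the differences of $u_2$ cancel, so $\Lambda_r(a,\theta)\le\theta^2/2$. For small $\theta\ge0$, loops at $a$ attain this bound. For small $\theta<0$, loops at $a_1$ attain it if $a$ is in the class of $a_1$. If $\theta<0$ and $r<\delta(a,a_1)$, then $\Lambda_r(a,\theta)=0$. Hence (S1) and (S2) hold, and
$$L(a,v)=\begin{cases}v^2/2&\text{if }v\ge0\text{ or }\delta(a,a_1)=0,\\+\infty&\text{otherwise.}\end{cases}$$

Fix $0<\varepsilon<\zeta/2$. Consider the closed set and the open set
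$$P=\{z:z(\tfrac12)\ge\zeta-\varepsilon,\ z(1)\le z(\tfrac12)-\varepsilon\}\ \subset\ O=\{z:z(\tfrac12)>\zeta-2\varepsilon,\ z(1)<z(\tfrac12)\}.$$
Choose a continuous $f:\mathcal C\to[0,+\infty]$ which vanishes on $P$ and is infinite outside $O$. For $z\in O$, any route giving a finite value in (1.1) must visit the class of $a_1$. Also $\frac12\int_0^{1/2}z'^2\ge z(\frac12)^2$. Therefore
$$\inf(f+I)\ge h(a_0,a_1)+(\zeta-2\varepsilon)^2.\tag{7.2}$$

For $n=2m$, start from $a_0$ and visit the states $\gamma(i/m)$, $1\le i\le m$, with increments
$$x_i=\sqrt{2\big(F(i/m)-F((i-1)/m)\big)^+}.$$
The sum of $x_i^2/2$ and the increment of $u_2$ is the larger of the increments of $u_1$ and $u_2$. So the $i$-th step costs exactly $h(\gamma((i-1)/m),\gamma(i/m))$, and these $m$ steps cost at most $\ell(\gamma)$. Fatou's lemma gives $\liminf_m n^{-1/2}\sum_ix_i\ge\zeta$.

Complete the walk by $m$ loops at $a_1$, each with increment $-\varepsilon\sqrt n/m$. Together they cost $\varepsilon^2$. For large $m$ the path lies in $P$, so
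$$\mathbb K_{2m}(f)\le\ell(\gamma)+\varepsilon^2 .$$
By (7.1) and (7.2), this bound is strictly smaller than $\inf(f+I)$ when $\varepsilon$ is small. □

We do not identify the limits which can occur when the Sard property fails.

**Notes and Comments.** The framework of this paper, and the Donsker theorem for i.i.c. variables, are those of Akian, Quadrat and Viot [1]. Min-plus laws of large numbers and central limit theorems are also found in Quadrat [12], in [2] and in Del Moral and Doisy [4]. Puhalskii [11] develops idempotent processes and their relation to large deviations. We know of no earlier invariance principle for Bellman chains of the form of Theorem 5.2.

The barrier, the Aubry set, static classes and their quotient come from Mather [10] and Mañé [9], and Lemma 2.3 adapts standard facts of that theory. Their finite counterparts, critical graphs and maximal cycle means, are treated in [2]. Our potentials are the critical subsolutions of weak KAM theory. Fathi, Figalli and Rifford [7] use Sard-type arguments on differences of subsolutions to bound the size of the Mather quotient. Definition 3.1 is a variant of that idea along routes.

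The closest formula to (1.1) that we know is the rate function of Dietz and Sethuraman [5]. It combines resting and routing costs in the large deviations of additive functionals of finite nonhomogeneous Markov chains. Conditions (S1) and (S2) are local forms of the Gärtner–Ellis hypothesis, which is already used for decision variables in [1, Proposition 6.8].

The idea of cutting a long path into a bounded number of pieces that carry a prescribed share of its displacement is due to Burago [3]. Tran and Yu [15] use it in the homogenization of Hamilton–Jacobi equations. Lemma 5.1 follows this idea, with [14] as the cutting theorem.
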